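# The Incentive Ratio of Sell-Out Pricing in Competitive Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of a perishable good may learn nothing about demand beyond whether she sold out. The modified Online Gradient Descent (OGD) algorithm of Nakhe [13] needs only this bit: it raises the price after a sell-out and lowers it otherwise. We ask how much a seller, or a cartel of sellers, can gain by abandoning the algorithm while the competitors keep using it. For homothetic gross substitutes markets, which include all populations of buyers with substitutes Constant Elasticity of Substitution (CES) utilities, we determine the answer exactly. If the competitors share a learning rate, no cartel can multiply its long-run revenue by more than $9/8$. If their learning rates are arbitrary, the factor is $3/2$. Both constants are tight, already for a single deviating seller, and neither depends on the number of sellers or on the elasticity of demand. For a single CES utility with parameter $\rho$ and a common learning rate, we compute the value of the optimal deviation: a cartel with market share $\alpha$ can profit if and only if $\alpha\rho>1/2$. All results extend to unequal upward and downward steps.

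## 1 Introduction

Pricing algorithms are usually analysed under the assumption that every seller runs them. A seller who knows how her competitors react has other options, however. She can give up revenue in some rounds in order to move their prices, and collect more in other rounds. A guarantee for the algorithm is convincing only if such deviations do not pay much.

We study this issue in the model of Nakhe [13], where sellers receive a fresh supply of divisible substitute goods in every round. For CES markets, that paper runs OGD [15] on log-revenue and replaces the unknown gradient by $+1$ after a sell-out and by $-1$ otherwise. When all sellers do this, prices approach the market equilibrium.

The rule cannot distinguish a narrow sell-out from a large one, or a small surplus from no sales at all, and this can be exploited. As an informal example, take two almost perfect substitutes with supplies $2$ and $1$, and buyers with total budget $3$. Both equilibrium prices are $1$, so the large seller earns $2$. Now suppose that her competitor charges $3/2$. If she undercuts him slightly, she earns almost $3$ and he lowers his price. If she lets him barely sell out, she earns $3/2$ and he raises it again. By alternating, she holds his price in place and averages almost $9/4$, which is $9/8$ of her equilibrium revenue.

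Larger markets allow much more elaborate schemes. A cartel can steer many prices around a cycle, and it can use the customers of one competitor to make another sell out. We determine what all such schemes can achieve.

**Contribution:** We consider the rule whose upward and downward steps are in the ratio $(1-\tau):\tau$. Modified OGD is the case $\tau=1/2$.

1) When the competitors share a learning rate, a cartel earns at most $\lambda(\tau)$ times its equilibrium revenue over $T$ rounds, up to an additive $O(\sqrt T)$ (Theorem 1). Here
$$
\lambda(\tau)=1+\max_{0\le g\le 1}\big[(1-\tau)g-\tau g^2\big]=
\begin{cases}\dfrac{(1+\tau)^2}{4\tau}, & \tau\ge 1/3,\\[6pt] 2-2\tau, & \tau\le 1/3.\end{cases}
$$
Since $\lambda(1/2)=9/8$, the example above is the worst case over all markets, cartels and strategies.

2) For a single CES utility and a common learning rate, we find the exact value of the best deviation of every cartel (Theorem 2). The deviation is profitable exactly when $\alpha\rho>\tau$. The formula also shows that $\lambda(\tau)$ is tight for every $\tau$.

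3) When the learning rates may differ, the exact worst-case factor is $2-\tau$ (Theorems 3 and 4).

Differences in learning rates do not affect the limit of prices when everybody follows the rule. Yet for modified OGD they multiply the worst-case gain from deviating by four, from $12.5\%$ to $50\%$.

### Related Work

The rule is a one-bit form of tâtonnement, and its update is the quantile recursion of Robbins and Monro [14]. Convergence of tâtonnement under gross substitutes goes back to Arrow, Block and Hurwicz [1]. Cole and Fleischer [9] give rates for discrete updates, and Cheung, Hoefer and Nakhe [8] treat changing markets. In these works all sellers comply with the rule. We borrow the extreme-price-ratio argument of [1] for Lemma 3. We also use the convex function on which, as Cheung, Cole and Devanur [7] showed, tâtonnement is gradient descent.

The incentive ratio was introduced by Chen, Deng and Zhang [6] for *buyers* who misreport their utilities in a one-shot Fisher market. Chen, Deng, Tang and Zhang [5] bound it by $2$ under weak gross substitutes, and they give a bound for coalitions that depends on the coalition's share. We apply the same measure to sellers who deviate from a price dynamic.

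Optimal play against a learner was studied by Braverman et al. [4] and by Deng, Schneider and Sivan [10]. Kumar, Schneider and Sivan [12] show that a suitable gradient algorithm for bidding resists manipulation. In Bertrand duopolies, Arunachaleswaran et al. [2] show that an optimizer obtains a constant fraction of the monopoly revenue against any no-regret learner. Ashkenazi-Golan et al. [3] study two firms that choose their learning rates to profit from the transient phase.

Closest in technique is the work of Fikioris, Sivan and Tardos [11]. They bound an optimizer's utility against one pacing controller in budgeted auctions, using a potential function of the controller's scalar state. Our upper bounds follow the same general template, but they must handle any number of interacting learners, and the rule we study is in fact manipulable. We are not aware of earlier bounds on its incentive ratio.

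## 2 Market Model

There are $n$ sellers. Seller $i$ has $w_i>0$ units of her good in each round, and unsold units are lost. At prices $\mathbf p>0$ the demand for her good is $x_i(\mathbf p)$. We call $s_i(\mathbf p)=p_ix_i(\mathbf p)$ the *spending* on good $i$. As in [13], her revenue is
$$r_i(\mathbf p)=\min\{p_iw_i,\ s_i(\mathbf p)\}.$$

**Definition 1 (Homothetic gross substitutes (HGS) market).** A market is HGS if the functions $s_i$ are positive and continuously differentiable, and the following hold.

a) Total spending is a constant $B$, and scaling all prices by the same factor leaves every $s_i$ unchanged.

b) $s_i$ is nondecreasing in $p_j$ for all $j\ne i$.

c) There is a function $h$ with $s_i=\partial h/\partial\ln p_i$ for all $i$.

d) There is a finite $E>1$ with $-\partial\ln x_i/\partial\ln p_i\le E$ for all $i$ and $\mathbf p$.

e) There is an equilibrium, that is, a vector $\mathbf p^*>0$ with $x_i(\mathbf p^*)=w_i$ for all $i$.

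For buyers with fixed budgets and homothetic utilities, (c) is Shephard's lemma. For example, consider a CES buyer with budget $B$, parameter $\rho\in(0,1)$ and weights $a_i\ge0$. She spends $Ba_ip_i^{-k}/\sum_l a_lp_l^{-k}$ on good $i$, where $k=\rho/(1-\rho)$. So $h=-\frac Bk\ln\sum_l a_lp_l^{-k}$, and we may take $E=k+1$. Any finite population of such buyers forms an HGS market, provided that every good is wanted by someone. The constant $E$ will enter our general upper bounds only through lower-order terms.

We choose the units of the goods so that $\mathbf p^*=\mathbf 1$. Then $w_i=s_i(\mathbf 1)$ is also the equilibrium revenue of seller $i$, and $\sum_iw_i=B$.

**Notation:** We write $\tilde p=\ln p$ and $y^+=\max\{y,0\}$. For a set $S$ of sellers, $w_S$, $s_S$ and $r_S$ denote sums over $S$. Proofs of the lemmas are in the Appendix.

**Definition 2 (Sell-out rule).** Fix $\tau\in(0,1)$. Seller $j$ uses the sell-out rule with learning rate $c_j>0$ if she starts from an arbitrary price and updates it by
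$$
\tilde p_j^{\,t+1}=\tilde p_j^{\,t}+\frac{c_j}{\sqrt t}\,(\chi_j^t-\tau),
$$
where $\chi_j^t=1$ if she sells out, meaning $x_j(\mathbf p^t)\ge w_j$, and $\chi_j^t=0$ otherwise. In the *relaxed* rule, $\chi_j^t$ may be any number in $[0,1]$ after a sell-out.

Modified OGD, on an unrestricted price range, is the case $\tau=1/2$, $c_j=2$. Our general upper bounds also hold for the relaxed rule.

We split the sellers into two nonempty sets: the *cartel* $K$, whose prices are arbitrary, and the *learners* $L$, who use the rule. We write $(\mathbf q,\mathbf u)$ for the vector with cartel prices $\mathbf q$ and learner prices $\mathbf u$. Constants in $O(\cdot)$ may depend on the market, on $\tau$, on the learning rates and on the learners' initial prices. They never depend on the cartel's play.

**Definition 3 (Incentive ratio).** The incentive ratio of the cartel is
$$
\zeta=\sup\ \limsup_{T\to\infty}\ \frac{1}{w_KT}\sum_{t=1}^T r_K(\mathbf p^t),
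$$
where the supremum is over all sequences of cartel prices.

The sell-out rule is deterministic, so this covers adaptive strategies with full knowledge of the market. Lemma 3(a) below shows that $w_K$ is what the cartel would earn per round by following the rule.

We need three basic lemmas. The first says that spending moves from goods with high prices to goods with low prices.

**Lemma 1.** *At any prices $\mathbf p$, a good with the highest price has $s_i\le w_i$, and a good with the lowest price has $s_i\ge w_i$. Moreover, for every nondecreasing function $\omega$,*
$$\sum_{l=1}^n\omega(p_l)\,\big(s_l(\mathbf p)-w_l\big)\le0 .$$

Taking $\omega(p)=\mathbb 1[p>1]$ shows that $r_K\le w_K$ in any round in which all learners sell out. So the cartel can gain only in rounds in which some learner is left with unsold stock.

The second lemma uses the function of [7],
$$f(\mathbf p)=\sum_l w_lp_l-h(\mathbf p),\qquad \frac{\partial f}{\partial\tilde p_i}=p_iw_i-s_i(\mathbf p).$$

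**Lemma 2.** *Let $P>1$, and fix the prices outside a set $S$ at values in $[1,P]$. Any minimizer of $f$ over the remaining prices in $[1,P]^S$ satisfies $s_i=p_iw_i$ for all $i\in S$.*

**Lemma 3.** *Let the learning rates be arbitrary.*

*(a) If all sellers use the sell-out rule, then $|\tilde p_i^{\,t}|=O(t^{-1/2})$, and seller $i$ earns $w_iT+O(\sqrt T)$ in $T$ rounds.*

*(b) If the learners use the relaxed rule, then their prices stay below a constant $P>1$ whatever the cartel does, and*
$$\sum_{j\in L}(p_j^t-1)^+w_j\le w_K+O(t^{-1/2}).$$

Finally, summation by parts gives the following.

**Fact 1.** *If $y_{t_1},\dots,y_{t_2+1}$ lie in an interval of length $\Delta$, then $\big|\sum_{t=t_1}^{t_2}\sqrt t\,(y_{t+1}-y_t)\big|\le\Delta\sqrt{t_2}$.*

## 3 Learning with a Common Rate

### 3.1 Preliminaries

We compare the cartel's actual prices with prices at which all its members would exactly sell out. Let $P$ be as in Lemma 3(b). For $\mathbf u\in[1,P]^L$ define the potential
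$$F(\mathbf u)=\min_{\mathbf q\in[1,P]^K}f(\mathbf q,\mathbf u).$$
This is a bounded function. Fix a minimizer $\hat{\mathbf q}$ and put $\hat{\mathbf p}=(\hat{\mathbf q},\mathbf u)$. By Lemma 2, $s_i(\hat{\mathbf p})=\hat q_iw_i$ for all $i\in K$. Define
$$
G=\sum_{i\in K}(\hat q_i-1)w_i,\qquad C=\sum_{j\in L}(u_j-1)w_j,\qquad D_j=u_jw_j-s_j(\hat{\mathbf p})\quad(j\in L).
$$
Thus $G\ge0$ is the cartel's gain at $\hat{\mathbf p}$, $C$ is the learners' total markup, and $D_j$ is the spending that learner $j$ lacks in order to sell out. Since total spending is $B=w_K+w_L$,
$$\sum_{j\in L}D_j=G+C.\tag{1}$$

### 3.2 Cost of Supporting High Prices

Any spending that the cartel diverts to a learner comes out of its own revenue. It cannot offset this loss by taking more from another learner.

**Lemma 4.** *For all cartel prices $\mathbf q>0$,*
$$r_K(\mathbf q,\mathbf u)\le w_K+G-\sum_{j\in L}\big(s_j(\mathbf q,\mathbf u)-s_j(\hat{\mathbf p})\big)^+ .$$

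To gain a fraction $g$ of its revenue, the cartel needs competitors who hold that much revenue and who also charge a markup of about $g$. The required total markup is therefore quadratic in the gain.

**Lemma 5.** $G^2\le w_K\,C$.

**Theorem 1.** *In any HGS market, suppose that the learners use the relaxed sell-out rule with a common learning rate. Then for every sequence of cartel prices,*
$$\sum_{t=1}^T r_K(\mathbf p^t)\le\lambda(\tau)\,w_KT+O(\sqrt T).$$
*In particular, $\zeta\le9/8$ against modified OGD.*

*Proof.* Let $\eta_t=c/\sqrt t$ be the common step size, and let $u_j^t=\max\{p_j^t,1\}$ for $j\in L$. Fix a round $t$ and let $\mathbf q^t$ be the cartel's prices. Evaluate $\hat{\mathbf p}$, $G$, $C$ and $D_j$ at $\mathbf u^t$.

We first bound the revenue. Suppose that $\chi_j^t>0$ and $D_j>0$. If $u_j^t=1$, then good $j$ has the lowest price in $\hat{\mathbf p}$, and Lemma 1 gives $D_j\le0$. Hence $u_j^t=p_j^t>1$. By gross substitutes,
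$$s_j(\mathbf q^t,\mathbf u^t)\ge s_j(\mathbf p^t)\ge u_j^tw_j=s_j(\hat{\mathbf p})+D_j .$$
Raising the learners' prices does not reduce $r_K$, so Lemma 4 yields
$$r_K(\mathbf p^t)\le r_K(\mathbf q^t,\mathbf u^t)\le w_K+G-\sum_{j\in L}\chi_j^tD_j^+ .\tag{2}$$

Next we bound the change in potential. Let $\delta_j=(\tilde u_j^{\,t+1}-\tilde u_j^{\,t})/\eta_t$, which lies in $[-\tau,1-\tau]$. In log-prices, $f$ has a Lipschitz gradient on the compact set $[1,P]^n$. Therefore
$$
\frac{F(\mathbf u^{t+1})-F(\mathbf u^t)}{\eta_t}\le\frac{f(\hat{\mathbf q},\mathbf u^{t+1})-f(\hat{\mathbf q},\mathbf u^t)}{\eta_t}=\sum_{j\in L}\delta_jD_j+O(\eta_t).\tag{3}
$$

We claim that every learner satisfies
$$\delta_jD_j-\chi_j^tD_j^+\le-\tau D_j+O(\eta_t).$$
There are three cases.

- If $D_j\le0$, the claim follows from $\delta_j\ge-\tau$.
- If $D_j>0$ and $\tilde u_j^{\,t}\ge\eta_t$, then $p_j^t$ and $p_j^{t+1}$ both exceed $1$. So $\delta_j=\chi_j^t-\tau$, and the left side equals $-\tau D_j$.
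- If $D_j>0$ and $\tilde u_j^{\,t}<\eta_t$, lower the $j$-th coordinate of $\hat{\mathbf p}$ to $1$. This changes $p_jw_j-s_j$ by $O(\eta_t)$, and by Lemma 1 it makes that quantity nonpositive. Hence $D_j=O(\eta_t)$, and the claim follows.

Adding (2) and (3), and using the claim and (1), we get
$$r_K(\mathbf p^t)+\frac{F(\mathbf u^{t+1})-F(\mathbf u^t)}{\eta_t}\le w_K+(1-\tau)G-\tau C+O(\eta_t).$$
Write $G_t$ and $C_t$ for the values in round $t$. We sum over $t$ and apply Fact 1 to the bounded sequence $F(\mathbf u^t)$:
$$\sum_{t=1}^Tr_K(\mathbf p^t)\le w_KT+\sum_{t=1}^T\big[(1-\tau)G_t-\tau C_t\big]+O(\sqrt T).\tag{4}$$

Put $g_t=G_t/w_K\ge0$. Lemmas 5 and 3(b) give $g_t^2\le C_t/w_K\le1+O(t^{-1/2})$. Consequently
$$(1-\tau)G_t-\tau C_t\le w_K\big[(1-\tau)g_t-\tau g_t^2\big]\le(\lambda(\tau)-1)\,w_K+O(t^{-1/2}).$$
Substituting this in (4) proves the theorem. ∎

## 4 Optimal Deviations in CES Markets

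Suppose that demand comes from a single CES utility with parameter $\rho\in(0,1)$. We show that inequality (4) then gives the exact answer. Put $k=\rho/(1-\rho)$ and $E=k+1$, and scale the budget and the supplies so that $B=1$. In our units,
$$\frac{x_i(\mathbf p)}{w_i}=\frac1{p_i^E\,Z(\mathbf p)},\qquad Z(\mathbf p)=\sum_lw_lp_l^{-k}.\tag{5}$$

Let $\alpha=w_K\in(0,1)$ be the cartel's equilibrium market share. For $u>0$, let $q(u)$ be the unique positive solution of
$$\alpha q+(1-\alpha)\,q^Eu^{-k}=1.\tag{6}$$
This is the price at which the cartel exactly sells out when all learners charge $u$. For $u\ge1$ we have $1\le q(u)\le u$. Define
$$v(u)=(1-\tau)\,\alpha\,(q(u)-1)-\tau\,(1-\alpha)(u-1).$$

**Theorem 2.** *In this market, suppose that the learners use the sell-out rule with a common learning rate. Then, for all initial prices,*
$$\zeta=1+\frac1\alpha\ \max_{1\le u\le1/(1-\alpha)}v(u).$$
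*Moreover, $\zeta>1$ if and only if $\alpha\rho>\tau$.*

*Proof.* **Upper bound.** By (5), all coordinates of $\hat{\mathbf q}$ equal the number $\hat q$ with $\hat q^EZ(\hat{\mathbf p})=1$. Let $u=1+C/(1-\alpha)$ be the supply-weighted mean of the $u_j$. By Jensen's inequality,
$$1=\alpha\hat q+\hat q^E\sum_{j\in L}w_ju_j^{-k}\ge\alpha\hat q+(1-\alpha)\hat q^Eu^{-k}.$$
Hence $\hat q\le q(u)$, and so $(1-\tau)G-\tau C\le v(u)$. In round $t$, Lemma 3(b) gives $1\le u\le1/(1-\alpha)+O(t^{-1/2})$. Since $v$ is smooth, the upper bound follows from (4).

**Lower bound.** By continuity it suffices to treat $1<u<1/(1-\alpha)$. Take $\delta>0$ so small that $e^{-k\delta}u>1$ and $(1-\alpha)e^{k\delta}u<1$. Define $Q_\delta$ by
$$\alpha Q_\delta^{-k}u^E+(1-\alpha)e^{k\delta}u=1 .$$

The cartel first follows the sell-out rule until the step size is at most $\delta$ and the learners' log-prices are within $\delta$ of one another. This happens by Lemma 3(a).

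From then on the learners' log-prices stay within $\delta$ of one another, whatever the cartel does. Indeed, by (5), whenever a learner sells out, so does every learner with a lower or equal price. In each round, the log-prices of two learners therefore either move together or move towards each other by a total of $\eta_t\le\delta$.

Now fix a learner $j$. All cartel members charge $Q_\delta$ when $p_j^t\le u$, and $q(u)$ when $p_j^t>u$. In the first case,
$$p_j^EZ\le\alpha Q_\delta^{-k}u^E+(1-\alpha)e^{k\delta}u=1,$$
so $j$ sells out. In the second case, using $q(u)\le u$,
$$p_j^EZ\ge\alpha u+(1-\alpha)e^{-k\delta}u>1,$$
so she does not. Her price thus always moves towards $u$. The steps tend to zero and have infinite sum, so $p_j^t\to u$. Fact 1, applied to $\tilde p_j^{\,t}$, gives $\sum_{t\le T}(\chi_j^t-\tau)=O(\sqrt T)$. Hence the cartel charges $Q_\delta$ with limiting frequency $\tau$.

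Eventually all learners' prices are within a factor $e^{2\delta}$ of $u$. As $\delta\to0$, the cartel's revenue at price $q(u)$ therefore tends to $\alpha q(u)$. The price $Q_\delta$ tends to a price $Q_0>u$ at which learners charging $u$ exactly sell out. At that point the spending on the cartel is $1-(1-\alpha)u$. All of it is revenue, because $s_i\le w_i<Q_0w_i$ by Lemma 1. So the long-run average revenue tends to
$$(1-\tau)\,\alpha q(u)+\tau\big(1-(1-\alpha)u\big)=\alpha+v(u).$$

**The threshold.** The inverse of $q(\cdot)$ is
$$u(q)=(1-\alpha)^{1/k}\,q^{E/k}\,(1-\alpha q)^{-1/k}.$$
This is a product of positive increasing convex functions, so it is increasing and convex. Hence $q(\cdot)$ and $v$ are concave. Differentiating (6) at $u=q=1$ gives $q'(1)=(1-\alpha)\rho/(1-\alpha\rho)$. Thus
$$v(1)=0,\qquad v'(1)=\frac{(1-\alpha)(\alpha\rho-\tau)}{1-\alpha\rho}.$$
The maximum of $v$ is therefore positive exactly when $\alpha\rho>\tau$. ∎

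In such a market, modified OGD for all sellers is a Nash equilibrium for long-run average revenue if and only if no seller has a share above $1/(2\rho)$.

**Corollary 1.** *For every $\tau$, the factor $\lambda(\tau)$ in Theorem 1 is best possible, even for two sellers and one CES utility.*

*Proof.* Let $g\in(0,1]$ attain the maximum in the definition of $\lambda(\tau)$. Take $u=1+g$ and $\alpha=1/(1+g)$. Then $u\le1/(1-\alpha)$, because $g\le1$.

The left side of (6) equals $\alpha q+(1-\alpha)u(q/u)^E$. For fixed $q<u$ it tends to $\alpha q<1$ as $\rho\to1$. Hence $q(u)\to u$, and $v(u)/\alpha\to(1-\tau)g-\tau g^2$. ∎

## 5 Learning with Different Rates

Inequality (3) used the common step size in an essential way. When the rates differ, we can still give each learner a separate potential. The resulting bound is weaker, but it turns out to be exact.

### 5.1 Upper Bound

**Theorem 3.** *In any HGS market, suppose that the learners use the relaxed sell-out rule with arbitrary learning rates. Then for every sequence of cartel prices,*
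$$\sum_{t=1}^Tr_K(\mathbf p^t)\le(2-\tau)\,w_KT+O(\sqrt T).$$

*Proof.* Put $\theta=1-\tau$, $a=\theta/(1+\theta)$ and $b=\theta^2/(1+\theta)$, so that $a+b=1-\tau$. Define the nondecreasing function
$$\omega(p)=\begin{cases}0,&p\le1+a,\\ 1-\dfrac a{p-1},&p>1+a.\end{cases}$$
It takes values in $[0,1]$ and satisfies
$$(1-\omega(p))(p-1)\le a,\qquad\omega(p)(1-\tau p)\le b\,(p-1)^+ .\tag{7}$$
The first inequality is immediate. The second is trivial for $p\le1+a$. For $g=p-1>a$ it follows from the identity
$$bg^2-(g-a)(\theta-\tau g)=\frac{(g-\theta)^2}{1+\theta}.$$

Fix a round. A minimum is at most any convex combination, so each $i\in K$ satisfies
$$r_i-w_i\le\omega(p_i)(s_i-w_i)+(1-\omega(p_i))(p_i-1)w_i\le\omega(p_i)(s_i-w_i)+aw_i .$$
We sum over $K$ and apply Lemma 1. We then use $s_j\ge\chi_jp_jw_j$ for $j\in L$, followed by (7):
$$
\begin{aligned}
r_K-w_K&\le aw_K+\sum_{j\in L}\omega(p_j)(w_j-s_j)\\
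&\le aw_K+\sum_{j\in L}w_j\,\omega(p_j)(1-\chi_jp_j)\\
&\le aw_K+b\sum_{j\in L}(p_j-1)^+w_j-\sum_{j\in L}w_j\,p_j\omega(p_j)(\chi_j-\tau).
\end{aligned}
$$
By Lemma 3(b), the first two terms add up to at most $(1-\tau)w_K+O(t^{-1/2})$.

For the last term let $\Psi(p)=\int_0^p\omega(y)\,dy$. On $(0,P]$ the function $\Psi$ is bounded, and its derivative $d\Psi/d\tilde p=p\,\omega(p)$ is Lipschitz in $\tilde p$. Hence
$$p_j^t\,\omega(p_j^t)(\chi_j^t-\tau)=\frac{\sqrt t}{c_j}\big(\Psi(p_j^{t+1})-\Psi(p_j^t)\big)+O(t^{-1/2}).$$
By Fact 1, the sum of this expression over $t\le T$ is $O(\sqrt T)$. ∎

*Remark 1.* The smoothed gradient feedback of [13], with elasticity parameter $E_0>1$ and threshold demands $e^{-\epsilon}w_j$, takes values in $[1-E_0,1]$ and equals $1-E_0$ below the threshold. Consider gradient ascent with this feedback and steps proportional to $t^{-1/2}$. It is a relaxed sell-out rule with $\tau=1-1/E_0$ in the market whose supplies are scaled by $e^{-\epsilon}$. That market has the same equilibrium revenues, and the true revenue exceeds its revenue by a factor of at most $e^\epsilon$. So $\zeta\le e^\epsilon\lambda(1-1/E_0)$ for a common rate, and $\zeta\le e^\epsilon(1+1/E_0)$ in general. Neither bound requires $E_0$ to be the true elasticity.

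### 5.2 A Matching Strategy

In the strategy of Theorem 2, the cartel alternates between rounds of high and low revenue. To reach the bound of Theorem 3, a seller must instead earn a high revenue in nearly every round. She needs about a $\tau$ fraction of her competitors to sell out *at each time*, although she controls only one price. Widely separated learning rates let her make their sell-outs almost uncorrelated.

**Theorem 4.** *For every $\tau\in(0,1)$ and every $\zeta_0<2-\tau$, there are a market of CES buyers and learning rates such that a single seller has $\zeta>\zeta_0$ against the sell-out rule, for all initial prices.*

*Proof.* Let $V=1/(1-\tau)$, so that
$$(1+V)/V=(1+V)(1-\tau)=2-\tau .$$
Choose $\epsilon>0$ small and $m$ large so that $(1-\epsilon)(2-\tau)>1$ and
$$(1-\epsilon)(2-\tau)-(1+V)\sqrt{2/m}>\zeta_0 .\tag{8}$$
Choose $y_0$ and $\gamma>0$ such that every $y$ in $I=[y_0-\gamma,y_0+\gamma]$ satisfies
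$$(1-\epsilon)(2-\tau)<e^y<2-\tau .$$
Put $\gamma_j=4^{-j}\gamma$.

**The market.** Seller $0$ deviates and has supply $1$. Learners $1,\dots,m$ have supply $V/m$ each. For each $j$ there is a CES buyer with budget $(1+V)/m$ who wants only goods $0$ and $j$. She spends the fraction
$$\frac{V}{V+(p_j/p_0)^k}$$
of her budget on good $j$. The vector $\mathbf 1$ is an equilibrium, at which seller $0$ earns $1$.

For $y\in I$ let $\kappa(y)=(1+V)e^{-y}-V$, which lies in $(0,1)$. We say that seller $0$ *sets the threshold $y$* if she charges
$$p_0=e^y\kappa(y)^{-1/k}\ge e^y .$$
Learner $j$ sells out if and only if $p_j\big(V+(p_j/p_0)^k\big)\le1+V$. The left side increases in $p_j$ and equals $1+V$ at $p_j=e^y$. So $j$ sells out if and only if $\tilde p_j\le y$.

If $\tilde p_j\ge y+\gamma_m$, then $(p_j/p_0)^k\ge e^{k\gamma_m}\min_I\kappa$. We fix $k$ so large that in this case buyer $j$ spends at least a fraction $1-\epsilon$ of her budget on good $0$.

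**The strategy.** Seller $0$ maintains signs $\xi_1,\dots,\xi_m\in\{\pm1\}$, initially arbitrary. In each round she does the following for $j=1,\dots,m$ in order.

- If $\tilde p_j\le y_{j-1}-\gamma_j$, she sets $\xi_j=+1$. If $\tilde p_j\ge y_{j-1}+\gamma_j$, she sets $\xi_j=-1$. Otherwise she leaves $\xi_j$ unchanged.
- She puts $y_j=y_{j-1}+3\gamma_j\xi_j$.

She then sets the threshold $y_m$. Since $\sum_{l=j+1}^m3\gamma_l<\gamma_j$ for $0\le j\le m$, we have $y_m\in I$ and $|y_m-y_j|<\gamma_j$.

If $\xi_j=+1$, then $\tilde p_j<y_{j-1}+\gamma_j<y_m-\gamma_j$. Symmetrically, if $\xi_j=-1$, then $\tilde p_j>y_m+\gamma_j$. So $j$ sells out exactly when $\xi_j=+1$. When $j$ does not sell out, buyer $j$ spends at least a fraction $1-\epsilon$ of her budget on good $0$. Writing $\bar\chi^t=\frac1m\sum_j\chi_j^t$, we obtain
$$
\begin{aligned}
r_0(\mathbf p^t)&\ge(1-\epsilon)\min\big\{2-\tau,\ (1+V)(1-\bar\chi^t)\big\}\\
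&\ge(1-\epsilon)(2-\tau)-(1+V)\,|\bar\chi^t-\tau| .
\end{aligned}\tag{9}
$$

**The learning rates.** Let $N_j(T)$ be the number of changes of $\xi_j$ in the first $T$ rounds. Consider two consecutive changes, in rounds $t<t'$. Either some $\xi_l$ with $l<j$ changes in a round of $(t,t']$, or $y_{j-1}$ stays fixed and $\tilde p_j$ travels at least $2\gamma_j$. The total distance travelled by $\tilde p_j$ in $T$ rounds is at most $2c_j\sqrt T$. Hence
$$N_j(T)\le1+\sum_{l<j}N_l(T)+\frac{c_j\sqrt T}{\gamma_j}.$$
By induction, $N_j(T)\le A_j\sqrt T$ for a constant $A_j$ that depends only on $\gamma$ and $c_1,\dots,c_j$. We can therefore choose the rates one after another, starting from $c_1=1$, so that
$$c_j\ge4\gamma m\max_{l<j}A_l .$$

Each $\tilde p_j$ always moves towards a threshold in $I$, by steps that tend to zero and have infinite sum. From some round $t_0$ on, all $\tilde p_j$ therefore lie in $[y_0-2\gamma,y_0+2\gamma]$.

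For $l<j$, split $[t_0,T]$ into at most $N_l(T)+1$ intervals on which $\chi_l^t$ is constant. On each of them Fact 1 gives $\big|\sum_t(\chi_j^t-\tau)\big|\le4\gamma\sqrt T/c_j$. Thus
$$\limsup_{T\to\infty}\frac1T\Big|\sum_{t\le T}(\chi_l^t-\tau)(\chi_j^t-\tau)\Big|\le\frac{4\gamma A_l}{c_j}\le\frac1m .$$
Expanding the square gives
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}(\bar\chi^t-\tau)^2\le\frac1{m^2}\Big(m+\frac{m(m-1)}m\Big)\le\frac2m .$$
By the Cauchy–Schwarz inequality, the long-run average of $|\bar\chi^t-\tau|$ is at most $\sqrt{2/m}$. Together with (9) and (8), this gives $\zeta>\zeta_0$. ∎

## 6 Conclusion

The worst-case incentive ratio of the sell-out rule is exactly $\lambda(\tau)$ for a common learning rate and exactly $2-\tau$ for arbitrary rates. For modified OGD these values are $9/8$ and $3/2$. In both settings, the worst case over cartels is no larger than the worst case over single sellers. Making price cuts larger than price increases reduces the possible gain. As $\tau\to1$, the gain vanishes quadratically in $1-\tau$ with a common rate, but only linearly without one.

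The construction in Theorem 4 uses many learners with widely separated rates. We leave open the exact ratio when the rates differ by a bounded factor. Our proofs also rely on homotheticity and on the convention of [13] that unmet demand is lost. It would be interesting to know what happens when rationed buyers turn to other sellers.

# APPENDIX

## A Properties of HGS Markets

*Proof of Lemma 1.* At the price vector $p_i\mathbf 1$, the spending on good $i$ is $w_i$. If $p_i$ is the highest price in $\mathbf p$, we reach $\mathbf p$ from this vector by lowering other prices, so $s_i(\mathbf p)\le w_i$. The case of the lowest price is symmetric.

For $\ell>0$ let $S=\{l:p_l\ge\ell\}$. Start from $\ell\mathbf 1$, where $s_S=w_S$. First raise the prices in $S$ to their values in $\mathbf p$. No good outside $S$ loses spending and the total is constant, so $s_S$ does not increase. Then lower the prices outside $S$ to their values in $\mathbf p$. No good in $S$ gains spending. Hence $s_S(\mathbf p)\le w_S$.

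This proves the inequality for $\omega(p)=\mathbb 1[p\ge\ell]$. For constant $\omega$ it holds with equality. On the finite set $\{p_1,\dots,p_n\}$, every nondecreasing function is a constant plus a nonnegative combination of such indicators. ∎

*Proof of Lemma 2.* Let $i\in S$, and recall that $\partial f/\partial\tilde p_i=p_iw_i-s_i$. If $1<p_i<P$, this derivative vanishes at the minimizer.

If $p_i=1$, minimality makes the derivative nonnegative. Good $i$ then has the lowest price, so Lemma 1 makes the derivative nonpositive.

If $p_i=P$, minimality makes the derivative nonpositive, while Lemma 1 gives $s_i\le w_i<Pw_i$. So this case does not occur. ∎

## B Range of the Learners' Prices

*Proof of Lemma 3.* We begin with (b). For $Q>1$, Lemma 2 provides learner prices $\mathbf u^Q\ge\mathbf 1$ with $s_j(Q\mathbf 1,\mathbf u^Q)=u_j^Qw_j$ for all $j\in L$. These satisfy $\sum_ju_j^Qw_j\le B$, so they have a limit point $\bar{\mathbf u}$ as $Q\to\infty$. For fixed $\mathbf q$ and $Q\ge\max_iq_i$, gross substitutes gives $x_j(\mathbf q,\mathbf u^Q)\le w_j$. Passing to the limit,
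$$\bar{\mathbf u}\ge\mathbf 1,\qquad\sum_{j\in L}\bar u_jw_j\le B,\qquad x_j(\mathbf q,\bar{\mathbf u})\le w_j\quad\text{for all }\mathbf q\text{ and all }j\in L.$$

Let $d_j^t=\ln(p_j^t/\bar u_j)$ and $\mu_t=\max_{j\in L}(d_j^t)^+$. By Definition 1(a),
$$x_j(\mathbf q^t,e^{\mu_t}\bar{\mathbf u})=e^{-\mu_t}x_j(e^{-\mu_t}\mathbf q^t,\bar{\mathbf u})\le e^{-\mu_t}w_j .$$
Now lower the learners' prices from $e^{\mu_t}\bar{\mathbf u}$ to their actual values. Lowering the other prices does not increase $x_j$. By Definition 1(d), lowering the price of $j$ multiplies $x_j$ by at most $e^{E(\mu_t-d_j^t)}$. So $j$ can sell out only if $d_j^t\le(1-1/E)\mu_t$. If she does not sell out, $d_j$ falls by $\tau c_j/\sqrt t$.

With $\bar c=\max_jc_j$ and $\beta=\min\{\tau,1-\tau\}\min_jc_j$, we get
$$\mu_{t+1}\le\max\Big\{\mu_t-\frac\beta{\sqrt t},\ \Big(1-\frac1E\Big)\mu_t+\frac{\bar c}{\sqrt t}\Big\}.\tag{10}$$
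Let $A=E(\bar c+\beta)$. The right side of (10) is nondecreasing in $\mu_t$, and its first term is the larger one when $\mu_t\ge A/\sqrt t$. Hence
$$\mu_{t+1}\le\max\{\mu_t,\ A/\sqrt t\}-\beta/\sqrt t .$$

Choose $t_0$ such that $(A-\beta)/\sqrt t\le A/\sqrt{t+1}$ for all $t\ge t_0$. From round $t_0$ on, the inequality $\mu_t\le A/\sqrt t$ persists once it holds. Until it holds, $\mu_t$ falls by at least $\beta/\sqrt t$ per round. Therefore $\mu_t=O(t^{-1/2})$, uniformly over the cartel's play. It follows that the learners' prices are bounded above, and
$$\sum_{j\in L}(p_j^t-1)^+w_j\le\sum_{j\in L}(e^{\mu_t}\bar u_j-1)w_j\le e^{\mu_t}B-w_L=w_K+O(t^{-1/2}).$$

For (a), the same argument with no cartel and $\bar{\mathbf u}=\mathbf 1$ gives $\tilde p_i^{\,t}\le O(t^{-1/2})$. For the other direction, redefine $d_i^t=-\tilde p_i^{\,t}$ and $\mu_t=\max_i(d_i^t)^+$. Raising prices from $e^{-\mu_t}\mathbf 1$ to $\mathbf p^t$ shows that
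$$x_i(\mathbf p^t)\ge e^{\mu_t-E(\mu_t-d_i^t)}w_i .$$
So a seller who does not sell out has $d_i^t\le(1-1/E)\mu_t$. For a seller who does, $d_i$ falls by $(1-\tau)c_i/\sqrt t$. Thus (10) holds again, and $|\tilde p_i^{\,t}|=O(t^{-1/2})$. The revenue estimate follows because $r_i$ is locally Lipschitz and $r_i(\mathbf 1)=w_i$. ∎

## C Cost of Supporting High Prices

*Proof of Lemma 4.* Let $H=\{i\in K:q_i>\hat q_i\}$. Let $\mathbf p'$ be the coordinatewise maximum of $(\mathbf q,\mathbf u)$ and $\hat{\mathbf p}$.

Going from $(\mathbf q,\mathbf u)$ to $\mathbf p'$ raises only prices in $K\setminus H$. So $s_l(\mathbf p')\ge s_l(\mathbf q,\mathbf u)$ for $l\in H\cup L$. Going from $\hat{\mathbf p}$ to $\mathbf p'$ raises only prices in $H$. So $s_l(\mathbf p')\ge s_l(\hat{\mathbf p})$ for $l\notin H$. Since total spending is constant,
$$
\begin{aligned}
r_H(\mathbf q,\mathbf u)\le s_H(\mathbf p')&=s_H(\hat{\mathbf p})-\sum_{l\notin H}\big(s_l(\mathbf p')-s_l(\hat{\mathbf p})\big)\\
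&\le\sum_{i\in H}\hat q_iw_i-\sum_{j\in L}\big(s_j(\mathbf q,\mathbf u)-s_j(\hat{\mathbf p})\big)^+ .
\end{aligned}
$$
Each $i\in K\setminus H$ earns at most $q_iw_i\le\hat q_iw_i$. Adding these bounds and using $\sum_{i\in K}\hat q_iw_i=w_K+G$ proves the lemma. ∎

*Proof of Lemma 5.* Apply Lemma 1 at $\hat{\mathbf p}$ with $\omega(p)=p-1$. For $i\in K$ we have $s_i(\hat{\mathbf p})-w_i=(\hat q_i-1)w_i$. Since $u_j\ge1$ and $s_j\ge0$ for $j\in L$,
$$\sum_{i\in K}(\hat q_i-1)^2w_i\le\sum_{j\in L}(u_j-1)\big(w_j-s_j(\hat{\mathbf p})\big)\le C .$$
By the Cauchy–Schwarz inequality, $G^2\le w_K\sum_{i\in K}(\hat q_i-1)^2w_i\le w_KC$. ∎
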